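# A Complete System of Inequalities for Scalarizations of Compact Convex Sets and an Application to Robust Feasibility

Claude

*Autonomous unpublished manuscript*

This paper determines which six numbers can be the values of the six scalarization functions of set relations on one pair of compact convex sets of dimension at most $d$, when the solid ordering cone and the surrounding Euclidean space are arbitrary. We also find, up to additive constants, the least dimension of the space that given values require. As an application, we prove a sharp nonlinear inequality between two minimax gaps in robust feasibility problems with a polyhedral cone.

**Keywords:** Set relation, scalarization, minimax gap, Blaschke–Santaló diagram, robustness.

**2020 Mathematics Subject Classification:** 90C29, 90C47, 52A40.

## 1. Introduction

In set optimization, two subsets of an ordered vector space are often compared by one of the six relations of Kuroiwa, Tanaka and Ha [8]. The relations are measured by scalarization functions [6, 9] built from the functional of Gerth and Weidner [5]. A parallel theory uses the oriented distance [7].

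Ogata [10], continuing [11], gives conditions under which the sign of each scalarization function characterizes its relation. He then reads the six values $z_1,\dots,z_6$ as six criteria for the robustness of one constraint. These criteria are treated one at a time, and the only general comparisons among them that we know of are

$$z_1\ge z_2\ge z_3\ge z_6,\qquad z_1\ge z_4\ge z_5\ge z_6. \tag{1}$$

We ask which vectors $(z_1,\dots,z_6)$ actually occur. For compact convex sets, the answer depends on the ratios

$$\rho=\frac{z_1-z_3}{z_1-z_2},\qquad \rho'=\frac{z_1-z_5}{z_1-z_4},$$

which measure the minimax gaps $z_2-z_3$ and $z_4-z_5$. Our results for vectors satisfying (1) are the following.

- For sets of dimension at most $d$, with the cone and the space free, the conditions $\rho,\rho'\le d+1$ and one rule for the case of equality describe the range exactly (Theorem 3.4).
- A vector can occur in $\mathbb R^n$ only if $n\ge\max\{\rho,\rho'\}$. It does occur, for a suitable cone, if $n>\max\{\rho,\rho'\}+1$ and $n\ge6$. The constant $1$ cannot be lowered (Theorem 3.6).
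- For $n\ge5$, the conditions $\rho,\rho'\le n$ describe the range of $(z_1,\dots,z_5)$ over all cones in $\mathbb R^n$, up to its boundary (Theorem 3.7).

We do not determine the exact range of all six values in a fixed $\mathbb R^n$.

The question follows the search for complete systems of inequalities in convex geometry [3, 12]. The upper bound for $\rho$ is a two-set version of Bohnenblust's inequality between radius and diameter [2] (see also [4]), and its proof is the classical averaging argument. Related bounds between static and adjustable robust optimization are given in [1]. Those bounds concern one ratio at a time. Our main work is to decide how the six values can be combined.

As an application, we consider a cone defined by $m\ge2$ linear inequalities. Here the two gaps compete, and we obtain the sharp bound $\rho+\rho'\le m^2/(m-1)$, with a refinement (Theorem 4.1). Thus, up to additive constants, the dimension needed for given values is the maximum of $\rho$ and $\rho'$, while the number of inequalities needed is their sum.

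Section 2 fixes notation and gives a way to construct examples. The theorems on the range are proved in Section 3, and Section 4 treats robust feasibility.

## 2. Preliminaries

Let $X=\mathbb R^n$, let $C\ne X$ be a closed convex cone, and let $k\in\operatorname{int}C$. We write $a\le_C b$ if $b-a\in C$. The sets $S_1,S_2\subset X$ are always nonempty and compact. In any coordinate space, $e_j$ is a unit vector, $\mathbf 1$ is the vector of ones, $\Delta$ is the standard simplex and $\bar e$ is its barycenter.

**Definition 2.1.** (Set relations [8]) For $i=1,\dots,6$, the relation $S_1\preceq_C^{(i)}S_2$ means that $a\le_C b$ holds under the following quantifiers, where $a\in S_1$ and $b\in S_2$:

$$(1)\ \forall a\,\forall b,\quad (2)\ \exists a\,\forall b,\quad (3)\ \forall b\,\exists a,\quad (4)\ \exists b\,\forall a,\quad (5)\ \forall a\,\exists b,\quad (6)\ \exists a\,\exists b.$$

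**Definition 2.2.** (Scalarization functions [9]) Put

$$z_i=Z^{(i)}_{C,k}(S_1,S_2)=\inf\{t\in\mathbb R\mid S_1\preceq_C^{(i)}S_2+tk\}.$$

We call $(C,k,S_1,S_2)$ a *configuration* and $z=(z_1,\dots,z_6)$ its *profile*. A configuration is *convex* if $S_1,S_2$ are convex. It is *polyhedral* if $C$ is polyhedral and $S_1,S_2$ are polytopes.

**Definition 2.3.** A vector $z\in\mathbb R^6$ is *ordered* if it satisfies (1). In this case we put

$$\delta_i=z_1-z_i,\qquad \rho=\delta_3/\delta_2,\qquad \rho'=\delta_5/\delta_4,\qquad \nu=\max\{\rho,\rho'\},$$

with $0/0=1$ and $t/0=\infty$ for $t>0$.

The set $K=\{p\in X^*\mid p\ge0\text{ on }C,\ p(k)=1\}$ is compact and convex. For $\phi(x)=\max_{p\in K}p(x)$, we have $a\le_C b+tk$ if and only if $\phi(a-b)\le t$. Hence each $z_i$ is an iterated extremum of $\phi(a-b)$, and every profile is ordered. Put

$$g(a,b)=z_1-\phi(a-b)=\min_{p\in K}\big(z_1-p(a)+p(b)\big).$$

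Then $g$ is concave, its minimum on $S_1\times S_2$ is $0$, and

$$\begin{aligned}
\delta_2&=\max_a\min_b g,& \delta_3&=\min_b\max_a g,\\
\delta_4&=\max_b\min_a g,& \delta_5&=\min_a\max_b g,& \delta_6&=\max_{a,b}g.
\end{aligned}\tag{2}$$

We use two facts repeatedly. Replacing $(S_1,S_2)$ by $(-S_2,-S_1)$ exchanges $(z_2,z_3)$ with $(z_4,z_5)$; we refer to this as *symmetry*. Also, for convex sets the functions $g(a,\cdot)$ and $\max_a g(a,\cdot)$ are concave, so lower bounds for them need only be checked at extreme points.

**Lemma 2.4.** *Let $A,B$ be polytopes and let $F,G$ be affine maps from $A,B$ into an $N$-dimensional vector space. Suppose that*

$$g(a,b)=\min_j\big(c_j+\ell_j(Fa+Gb)\big)$$

*has minimum $0$ on $A\times B$, where the $\ell_j$ are finitely many linear functionals. Then for every $z_1\in\mathbb R$ there is a polyhedral configuration in $\mathbb R^{N+2}$ with first value $z_1$ and with $\delta_2,\dots,\delta_6$ given by (2) for this $g$. Its sets are affine images of $A$ and $B$. If all $c_j$ are equal, $\mathbb R^{N+1}$ suffices.*

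*Proof.* Take $C=\{(w,\sigma,\tau)\mid \ell_j(w)+c_j\sigma+\tau\ge0\ \forall j\}$ and $k=(0,0,1)$. Then $\phi(w,\sigma,\tau)=\max_j(\ell_j(w)+c_j\sigma+\tau)$. The points $s_1=(-Fa,-1,z_1)$ and $s_2=(Gb,0,0)$ satisfy $\phi(s_1-s_2)=z_1-g(a,b)$. If $c_j=c$ for all $j$, delete the coordinate $\sigma$ and use $s_1=(-Fa,z_1-c)$. □

Passing to the quotient by $C\cap(-C)$ does not change the profile. Neither does passing to $(C\times\mathbb R_+,(k,1),S_1\times\{z_6\},S_2\times\{0\})$. Thus the cones in the existence statements of Theorems 3.4, 3.6 and 3.7 may be taken pointed.

## 3. Main results

We begin with the restrictions that convexity imposes. For $p\in K$, put

$$\alpha_p(a)=z_1-p(a)+\min_{b\in S_2}p(b).$$

This affine function is nonnegative on $S_1$, and $\min_b g(a,b)=\min_{p\in K}\alpha_p(a)$.

**Lemma 3.1.** *Let $S_1$ be convex and let $K_0$ be a compact set with $\operatorname{co}K_0=K$. There are distinct $p_1,\dots,p_N\in K_0$, with $N\le\min\{n,\dim S_1+1\}$, and positive weights $\lambda_j$ of sum $1$ such that*

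$$\sum_j\lambda_j\alpha_{p_j}\le\delta_2\quad\text{on }S_1. \tag{3}$$

*Proof.* The set $\mathcal A=\operatorname{co}\{\alpha_p\mid p\in K_0\}$ is compact and convex, and $\delta_2=\max_{a\in S_1}\min_{\alpha\in\mathcal A}\alpha(a)$. The minimax theorem gives (3) for some $N$. Take $N$ minimal, and let $V$ be the linear span of $S_1-S_1$.

Suppose that the restrictions $p_j|_V$ are affinely dependent. Then there is $\mu\ne0$ with $\sum\mu_j=0$ such that $\sum\mu_j\alpha_{p_j}$ is constant on $S_1$. After a change of sign, this constant is nonpositive. For a suitable $t>0$, the weights $\lambda+t\mu$ give (3) with fewer terms, a contradiction.

Hence $N\le\dim V+1$. The $p_j$ are then affinely independent points of the hyperplane $\{p\mid p(k)=1\}$, so $N\le n$ as well. □

**Theorem 3.2.** *If $S_1$ is convex, then $\rho\le\min\{n,\dim S_1+1\}$. If $S_2$ is convex, then $\rho'\le\min\{n,\dim S_2+1\}$.*

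*Proof.* Use Lemma 3.1 and write $\alpha_j=\alpha_{p_j}$. Let $b^j$ minimize $p_j$ on $S_2$. By (2), there is $a^j\in S_1$ with

$$\delta_3\le g(a^j,b^j)\le\alpha_j(a^j). \tag{4}$$

Therefore,

$$\lambda_j\delta_3\le\lambda_j\alpha_j(a^j)\le\sum_i\lambda_i\alpha_i(a^j)\le\delta_2. \tag{5}$$

Summing over $j$ gives $\delta_3\le N\delta_2$. The second statement follows by symmetry. □

For example, let $C=\{(x,t)\mid\|x\|\le t\}$ for some norm, $k=(0,1)$ and $S_1=S_2=D\times\{0\}$ with $D$ convex of dimension $d$. Then $z_1$ is the diameter of $D$, $z_2$ is its radius about the best center in $D$, and $z_3=0$. Theorem 3.2 becomes Bohnenblust's bound $z_2\le\frac d{d+1}z_1$.

The constant $n$ cannot be improved for any pointed cone, including the Lorentz cone and the cone of positive semidefinite matrices.

**Proposition 3.3.** *Fix a pointed cone $C\subset\mathbb R^n$ and $k\in\operatorname{int}C$. The supremum of $\rho$ over pairs of polytopes is $n$.*

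*Proof.* We may assume $n\ge2$. Since $K$ spans $X^*$, it has linearly independent extreme points $p_1,\dots,p_n$. Let $f_1,\dots,f_n$ be the dual basis, and put $S_1=\operatorname{co}\{-f_1,\dots,-f_n\}$. For $\varepsilon>0$, let

$$O_j=\{p\in K\mid |p-p_j|<\varepsilon\text{ on }S_1\}.$$

As $p_j$ is extreme, it lies outside the compact set $\operatorname{co}(K\setminus O_j)$. By separation, subtraction of a multiple of $k$ and scaling, we obtain $v_j\in X$ such that $\max_{p\in K}p(v_j)=0$ and $p(a+v_j)<-2$ for all $p\in K\setminus O_j$ and $a\in S_1$. The maximum $0$ is attained in $O_j$, and $p_j\ge-1$ on $S_1$. Hence

$$|\phi(a+v_j)-p_j(a)|<\varepsilon\quad\text{for all }a\in S_1.$$

Take $S_2=\operatorname{co}\{-v_1,\dots,-v_n\}$. By convexity, the maxima over $S_2$ in $z_1,z_2,z_3$ may be restricted to the points $-v_j$. So these values are within $\varepsilon$ of $0$, $-1/n$ and $-1$, respectively. Now let $\varepsilon\to0$. □

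The next theorem gives the complete system of inequalities.

**Theorem 3.4.** *Let $d\ge1$ be an integer and $z\in\mathbb R^6$. The following are equivalent:*

(i) *$z$ is the profile of a convex configuration, in some $\mathbb R^n$, with $\dim S_1\le d$ and $\dim S_2\le d$;*

(ii) *$z$ is the profile of a polyhedral configuration in $\mathbb R^{d+3}$ whose sets have at most $d+1$ vertices each;*

(iii) *$z$ is ordered, $\rho\le d+1$, $\rho'\le d+1$, and*

$$\rho=d+1\implies z_5\le z_3,\qquad \rho'=d+1\implies z_3\le z_5.$$

*Proof.* Clearly (ii) implies (i).

(i) ⇒ (iii). By Theorem 3.2 and symmetry, it remains to treat $\rho=d+1$. In this case $N=d+1$, $\delta_3>0$, and equality holds throughout (5). Hence $\alpha_i(a^j)=0$ for $i\ne j$, and $\alpha_j(a^j)=\delta_3$.

The points $a^j$ are therefore affinely independent and span the affine hull of $S_1$. The functions $\alpha_j/\delta_3$ are their barycentric coordinates. These are nonnegative on $S_1$, so $S_1=\operatorname{co}\{a^1,\dots,a^N\}$. By (4), the concave function $\max_b g(\cdot,b)$ is at least $\delta_3$ at each $a^j$. Thus $\delta_5\ge\delta_3$.

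(iii) ⇒ (ii). Put $N=d+1$, $c=N\delta_2\ge\delta_3$ and $c'=N\delta_4\ge\delta_5$. For $x,y\in\Delta\subset\mathbb R^N$, a large $L>0$ and $1\le j<N$, define

$$\begin{aligned}
G_0&=\delta_3+L(1-y_N), & H_0&=\delta_5+L(1-x_N),\\
G_j&=c(x_j+1-y_j)+Ly_N, & H_j&=c'(y_j+1-x_j)+Lx_N,\\
G_N&=cx_N+L(1-y_N), & H_N&=c'y_N+L(1-x_N).
\end{aligned}$$

Let $g$ be the minimum of these functions and the constant $\delta_6$. All of them are affine functions of $(x_1-y_1,\dots,x_d-y_d,x_N)$. Moreover, $g\ge0$ and $G_N(e_1,e_N)=0$. By Lemma 2.4, it suffices to verify (2).

At any fixed $x$ with positive coordinates, all $H_j$ are at least $\delta_6$ once $L$ is large, uniformly in $y$. The same holds for the $G_j$ with the roles of $x$ and $y$ exchanged. In particular,

$$g(\bar e,\bar e)=\delta_6,\qquad g(\bar e,y)\ge\delta_2\quad\text{for all }y.$$

Every $x$ has a coordinate $x_j\le1/N$, and then $G_j(x,e_j)=cx_j\le\delta_2$. This verifies the formulas for $\delta_6$ and $\delta_2$.

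The function $G_0$ gives $\max_x g(x,e_N)\le\delta_3$. For the reverse bound, put $x^j=(1-\varepsilon)e_j+\varepsilon\bar e$. Then

$$G_i(x^j,e_j)\ge\min\{c(1-\varepsilon),L,\delta_3\}\quad\text{for all }i.$$

If $\rho<N$, choose $\varepsilon\in(0,1)$ with $c(1-\varepsilon)\ge\delta_3$, and then choose $L$ large. If $\rho=N$, take $\varepsilon=0$ and note that

$$H_i(e_j,e_j)\ge\min\{c',L,\delta_5\}=\delta_5\ge\delta_3$$

by (iii). In both cases $g(x^j,e_j)\ge\delta_3$ for every $j$, and concavity gives the formula for $\delta_3$. The formulas for $\delta_4$ and $\delta_5$ follow by symmetry. □

We now restrict the space instead of the sets. This requires a more flexible construction.

Let $A^*$ be a finite subset of a compact set $A$. A nonempty finite family $(P_i)$ of affine functions is a *$(\delta_2,\delta_3)$-system on $(A,A^*)$* if:

- each $P_i$ maps $A$ into $[0,\delta_3]$ and takes both end values on $A^*$;
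- the maximum of $\min_iP_i$ on $A$ is $\delta_2$, and it is attained on $A^*$.

These properties persist when $A$ is replaced by a compact set between $A^*$ and $A$.

**Lemma 3.5.** *Let $z$ be ordered, and let $A^*\subset A_0$ and $B^*\subset B_0$ be finite sets. Let $(A,B)$ be either $(A_0,B_0)$ or $(\operatorname{co}A_0,\operatorname{co}B_0)$. Suppose that:*

- *$(P_i)$ is a $(\delta_2,\delta_3)$-system on $(A,A^*)$, and $(Q_j)$ is a $(\delta_4,\delta_5)$-system on $(B,B^*)$;*
- *there are distinct points $b_i\in B_0\setminus B^*$ and affine functions $\pi_i$ with $\pi_i(b_i)=0$ and $\pi_i\ge\delta_6$ on $B_0\setminus\{b_i\}$;*
- *there are distinct points $a_j\in A_0\setminus A^*$ and affine functions $\pi'_j$ with $\pi'_j(a_j)=0$ and $\pi'_j\ge\delta_6$ on $A_0\setminus\{a_j\}$.*

*Then the function*

$$g(a,b)=\min\Big\{\delta_6,\ \min_i\big(P_i(a)+\pi_i(b)\big),\ \min_j\big(Q_j(b)+\pi'_j(a)\big)\Big\}$$

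*has minimum $0$ on $A\times B$ and satisfies (2).*

*Proof.* We have $g\ge0$ and $g(a,b_i)\le P_i(a)$. Hence $\min g=0$, $\max_a\min_b g\le\delta_2$ and $\min_b\max_a g\le\delta_3$.

Let $a\in A^*$ and $b\in B_0$. Then $g(a,b)=P_i(a)$ if $b=b_i$, and $g(a,b)=\delta_6$ if $b$ is none of the $b_i$. This gives $\max g=\delta_6$, and it gives the two reverse inequalities with $b$ restricted to $B_0$. In the convex case they extend to $B$ by concavity. The other formulas follow by symmetry. □

**Theorem 3.6.** *Let $z$ be ordered.*

(i) *If $z$ is the profile of a convex configuration in $\mathbb R^n$, then $n\ge\nu$.*

(ii) *If $n>\nu+1$ and $n\ge6$, or if $n>\nu+2$, then $z$ is the profile of a polyhedral configuration in $\mathbb R^n$.*

(iii) *If $n\ge2$ and $n-1<\nu\le n$, then $(0,-1/\nu,-1,-1,-1,-1)$ is not the profile of any convex configuration in $\mathbb R^n$.*

*Proof.* Statement (i) is contained in Theorem 3.2. The case $n>\nu+2$ of (ii) follows from Theorem 3.4 with $d=n-3$.

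(ii) Let $d=n-2\ge4$ and $\nu<d+1$. Write $\mathbb R^d=E_1\oplus E_2$ with both summands of dimension at least $2$, and let $\Pi_1,\Pi_2$ be the associated projections.

We first construct a compact convex set $\hat A\subset\mathbb R^d$ and a $(\delta_2,\delta_3)$-system $(P_i)$ on $(\hat A,A^*)$ with two further properties:

(a) The linear parts $\ell_i$ of the $P_i$ have nonzero restrictions to $E_1$, and no two of these restrictions are positive multiples of each other.

(b) Every nonzero linear functional vanishing on $E_1$ has a unique minimizer on $\hat A$. This point lies outside $A^*$ and determines the functional up to a positive factor.

If $\delta_3=0$, take the Euclidean unit ball of $E_2$, the set $A^*=\{0\}$, and one nonzero linear functional vanishing on $E_2$.

Suppose $\delta_3>0$. For a convex body $D\subset\mathbb R^d$ with interior points and a unit vector $\xi$, let $P_{D,\xi}$ be the affine function that maps $D$ onto $[0,\delta_3]$ and whose gradient is a positive multiple of $\xi$. The number

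$$\mu(D,\xi_0,\dots,\xi_d)=\max_D\min_iP_{D,\xi_i}$$

depends continuously on its arguments. For a simplex and its inner facet normals, it equals $\delta_3/(d+1)<\delta_2$. Smooth strictly convex bodies are dense in the Hausdorff metric [13], so $\mu<\delta_2$ for some such body $D$ and some vectors $\xi_i$. If all $\xi_i$ coincide, then $\mu=\delta_3\ge\delta_2$. A product of spheres is connected, so some choice of the $\xi_i$ gives $\mu=\delta_2$ for this $D$.

Discard repetitions among the resulting functions $P_i$. Let $A^*$ consist of a maximizer of $\min_iP_i$ on $D$, together with the minimizer and maximizer of each $P_i$. Consider the finitely many functionals given by the $\ell_i$ and by the normals of $D$ at the boundary points in $A^*$. On a generic subspace $E$ of dimension $\dim E_1\ge2$, all of them remain nonzero, and linearly independent pairs remain independent. Apply a linear automorphism taking $E$ to $E_1$, and call the image of $D$ the set $\hat A$. Then (a) holds, and (b) follows from smoothness and strict convexity.

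In the same way, construct a $(\delta_4,\delta_5)$-system $(Q_j)$ on $(\hat B,B^*)$, with linear parts $\ell'_j$ and with $E_1,E_2$ exchanged. Let $b_i$ minimize $\ell_i\circ\Pi_1$ on $\hat B$, and let $a_j$ minimize $\ell'_j\circ\Pi_2$ on $\hat A$. By (a), (b) and their counterparts, these minimizers are unique. The $b_i$ are distinct and outside $B^*$, and the $a_j$ are distinct and outside $A^*$.

Put $A_0=A^*\cup\{a_j\}_j$, $B_0=B^*\cup\{b_i\}_i$, and

$$T=L\Pi_1+L^{-1}\Pi_2,\qquad \pi_i(b)=\ell_i\big(T(b-b_i)\big),\qquad \pi'_j(a)=\ell'_j\big(T^{-1}(a-a_j)\big).$$

As $L\to\infty$, we have $\pi_i\to\infty$ on $B_0\setminus\{b_i\}$ and $\pi'_j\to\infty$ on $A_0\setminus\{a_j\}$. So Lemma 3.5 applies to the convex hulls for large $L$. Up to constants, the terms of its function $g$ are

$$\ell_i(a+Tb)\quad\text{and}\quad \ell'_j\big(T^{-1}(a+Tb)\big).$$

They depend only on $a+Tb\in\mathbb R^d$. Lemma 2.4 now gives a configuration in $\mathbb R^{d+2}=\mathbb R^n$.

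(iii) Suppose that such a configuration exists, and use the notation in the proof of Theorem 3.2. Since $N\ge\nu>n-1$, we have $N=n$. Put $t_{ji}=\nu\lambda_i\alpha_i(a^j)\ge0$. By (3) and (4), this matrix has row sums at most $1$ and trace at least $\nu>n-1$. Hence $t_{ii}+t_{jj}>1$ for $i\ne j$.

Let $\theta\ne0$ satisfy $\sum\theta_j=0$, and put $v=\sum\theta_ja^j$ and $I=\{j\mid\theta_j<0\}$. Normalize so that $\sum_{j\notin I}\theta_j=1$. Then

$$\sum_{i\in I}\nu\lambda_ip_i(v)=-\sum_j\theta_j\sum_{i\in I}t_{ji}\ge\min_{j\in I}t_{jj}-\max_{j\notin I}(1-t_{jj})>0.$$

Thus $v\notin-C$. It follows that the $a^j$ are affinely independent, and that their differences span a hyperplane $V$ with $V\cap(-C)=\{0\}$.

Since $z_4=z_6=-1$, there is $b_0\in S_2$ such that the convex set $W=S_1-b_0+k$ lies in $-C$ and misses $-\operatorname{int}C$. By separation, some nonzero linear functional vanishes on $W$. Its kernel contains $V$ and therefore equals $V$. So $W\subset V\cap(-C)=\{0\}$, which is impossible because $S_1$ contains $n\ge2$ distinct points. □

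If the sixth value is left free, the extra dimension is unnecessary for $n\ge5$.

**Theorem 3.7.** *Let $n\ge5$. The set of vectors $(z_1,\dots,z_5)$ attained by convex configurations in $\mathbb R^n$ is contained in the polyhedral cone*

$$\delta_2\le\delta_3\le n\delta_2,\qquad \delta_4\le\delta_5\le n\delta_4.$$

*Every interior point of this cone is attained by a polyhedral configuration in $\mathbb R^n$.*

*Proof.* The inclusion follows from Theorem 3.2. For the converse, consider the mutually orthogonal projections of $\mathbb R^n$ given by

$$\Pi_0=\tfrac1n\mathbf 1\mathbf 1^{\mathrm T},\qquad \Pi_1=\Big(\tfrac2n\cos\tfrac{2\pi(i-j)}n\Big)_{i,j},\qquad \Pi_2=I-\Pi_0-\Pi_1.$$

For $i\ne j$, we have

$$0<(\Pi_1)_{jj}-(\Pi_1)_{ji}\le\tfrac4n,\qquad (\Pi_2)_{jj}-(\Pi_2)_{ji}\ge1-\tfrac4n>0. \tag{6}$$

Let $M=\Pi_0+L\Pi_1+(L')^{-1}\Pi_2$ with $L,L'>0$. The matrices $M$ and $M^{-1}$ have constant diagonal entries

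$$h=\frac{1+2L+(n-3)/L'}n,\qquad h'=\frac{1+2/L+(n-3)L'}n.$$

Given $c,c'>0$ and $L$, exactly one $L'$ satisfies $ch=c'h'$. It depends continuously on $(c,c')$, and it tends to infinity with $L$, locally uniformly in $(c,c')$.

For $x,y\in\Delta\subset\mathbb R^n$, let $g$ be the minimum of the $2n$ functions

$$G_j=c\big(h+(x-My)_j\big),\qquad H_j=c'\big(h'+(y-M^{-1}x)_j\big).$$

By (6), there is a number $R$, tending to infinity with $L$ locally uniformly in $(c,c')$, such that

$$G_j\ge cx_j+cR(1-y_j),\qquad H_j\ge c'y_j+c'R(1-x_j).$$

Equality holds in the first inequality at $y=e_j$ and in the second at $x=e_j$. In particular, $\min g=0$.

The functions $G_j,H_j$ are affine in $x-My=(x-\bar e)-M(y-\bar e)$, which lies in the subspace $\mathbf 1^\perp$. They have the same constant term $ch=c'h'$. So Lemma 2.4 gives a configuration in $\mathbb R^n$ with any prescribed $z_1$.

Taking $y=e_j$ shows that $\delta_2\le c/n$ and $\delta_3\le c$. Taking $x=\bar e$ gives $\delta_2\ge c/n$ for large $L$. Taking $x=(1-\varepsilon)e_j+\varepsilon\bar e$ against $y=e_j$, with $\varepsilon=R^{-1/2}$, gives $\delta_3\ge c(1-\varepsilon)$ for large $L$. The symmetric estimates hold for $\delta_4$ and $\delta_5$.

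Now replace $S_1$ by $S_1-[0,s]k$ and $S_2$ by $S_2+[0,s']k$. This keeps $z_1$, adds $s$ to $\delta_2,\delta_3$, and adds $s'$ to $\delta_4,\delta_5$. We obtain continuous maps

$$\Phi_L:(c,s,c',s')\mapsto(\delta_2,\delta_3,\delta_4,\delta_5)$$

on $(0,\infty)^4$. They converge locally uniformly to the linear isomorphism

$$\Phi(c,s,c',s')=(c/n+s,\ c+s,\ c'/n+s',\ c'+s').$$

A vector $\delta$ satisfying the four inequalities strictly has the form $\Phi(v_0)$ with $v_0\in(0,\infty)^4$. For large $L$, the map $v\mapsto v+\Phi^{-1}(\delta-\Phi_L(v))$ sends a fixed small closed ball about $v_0$ into itself. Brouwer's theorem gives a point $v$ with $\Phi_L(v)=\delta$. □

Theorem 4.1 below, with $m=2$, shows that the second assertion of Theorem 3.7 fails for $n=2$. We have not decided the cases $n=3,4$.

## 4. Application

As in [10], consider a constraint $f(s)\le_C r$ in which $f(s)$ varies in a set $F(s)$ and $r$ varies in a set $R$. We assume that both sets are polytopes and that

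$$C=\{x\in\mathbb R^n\mid p_j(x)\ge0,\ j=1,\dots,m\},\qquad p_j(k)=1. \tag{7}$$

Then $K=\operatorname{co}\{p_1,\dots,p_m\}$. Take $S_1=F(s)$ and $S_2=R$. The decision $s$ is robustly feasible in the sense of type $(i)$ exactly when $z_i\le0$.

The values $z_1,z_2,z_4,z_6$ are obtained directly from linear programs. The values $z_3,z_5$ require a further maximization over one of the sets [10, 14]. The proof of Theorem 3.2, with $K_0=\{p_1,\dots,p_m\}$, gives

$$\max\{z_6,\ Nz_2-(N-1)z_1\}\le z_3\le z_2,\qquad N=\min\{n,m,\dim F(s)+1\},$$

and symmetrically for $z_5$. Thus $Nz_2>(N-1)z_1$ rules out robustness of type (3). Suppose that only the four directly computed values and a bound $d\ge1$ on the dimensions of the sets are known. Then Theorem 3.4 shows that this interval, with $N=d+1$, cannot be shortened.

When $m$ is known, there is a further restriction: the two ratios cannot both be near their individual bound $m$ unless $m$ is small.

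**Theorem 4.1.** (i) *Let a convex configuration have a cone of the form (7) with $m\ge2$. Put $\gamma=\min\{\delta_3,\delta_5\}/\max\{\delta_3,\delta_5\}$, with $0/0=1$. Then*

$$\rho+\rho'\le m+\frac m{m-\gamma}\le\frac{m^2}{m-1}.$$

(ii) *For every $m\ge2$ and $\gamma\in(0,1]$, the first inequality is an equality for some polytopes with $C=\mathbb R^m_+$.*

(iii) *Every ordered vector with $\nu<\infty$ is the profile of a pair of polytopes with $C=\mathbb R^m_+$, where $m=\lceil\rho\rceil+\lceil\rho'\rceil+1$.*

*Proof.* (i) If $\delta_3=0$ or $\delta_5=0$, one ratio is $1$ and the other is at most $m$. Otherwise, symmetry and scaling allow us to assume $\delta_3=1$ and $\delta_5=\gamma$. Put

$$\alpha_j=\alpha_{p_j},\qquad \beta_j(b)=z_1-\max_{S_1}p_j+p_j(b).$$

These functions are nonnegative on $S_1$ and $S_2$, respectively. Since $z_1\ge\max_{S_1}p_j-\min_{S_2}p_j$, we have

$$\alpha_j(a)+\beta_j(b)\ge z_1-p_j(a)+p_j(b)\ge g(a,b).$$

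Lemma 3.1 and its symmetric version give $u,w\in\mathbb R^m_+$ with

$$\sum u_j=\rho,\qquad \sum w_j=\rho',\qquad \sum u_j\alpha_j\le1\text{ on }S_1,\qquad \sum w_j\beta_j\le\gamma\text{ on }S_2. \tag{8}$$

Put $t_j=\min\{u_j,w_j\}$ and $\sigma=\sum t_j-1$.

Call a pair $(a,b)$ *good* if $g(a,b)\ge1$. Since $\delta_3=1$, every $b\in S_2$ belongs to a good pair. Adding the last two inequalities in (8), we obtain for every good pair

$$0\le\sum_j(u_j-t_j)\alpha_j(a)+\sum_j(w_j-t_j)\beta_j(b)\le\gamma-\sigma. \tag{9}$$

Fix $j$. As in (4), there is a good pair with $\alpha_j(a)\ge1$. There is also a good pair with $\beta_j(b)\ge\gamma$. Indeed, let $\tilde a$ maximize $p_j$ on $S_1$. Since $\delta_5=\gamma$, some $b$ satisfies $\beta_j(b)\ge g(\tilde a,b)\ge\gamma$, and this $b$ belongs to a good pair.

Using these two pairs in (8) and (9), we get

$$u_j\le1,\qquad w_j\le1,\qquad |u_j-w_j|\le1-\sigma/\gamma.$$

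It follows that

$$\begin{aligned}
\rho+\rho'&=\sum_j\max\{u_j,w_j\}+\sum_jt_j\le m+1+\sigma,\\
\rho+\rho'&=\sum_j|u_j-w_j|+2\sum_jt_j\le m+2-(m/\gamma-2)\sigma.
\end{aligned}$$

The first bound increases with $\sigma$, and the second does not. They agree at $\sigma=\gamma/(m-\gamma)$, where their value is $m+m/(m-\gamma)$. This proves (i).

(ii) Take $k=\mathbf 1$, $S_1=-A$ and $S_2=B$, where

$$A=\operatorname{co}\{\mathbf 1-\gamma e_j,\ \gamma(\mathbf 1-e_j)\mid j=1,\dots,m\},\qquad B=\gamma\Delta.$$

Each coordinate has minimum $0$ on both $A$ and $B$. So $z_1=0$, and $g$ is given on $A\times B$ by $\min_j(a_j+b_j)$. Averaging the coordinates gives $\delta_2\le1-\gamma/m$, $\delta_4\le\gamma/m$ and $\delta_3\le1$. These bounds are attained by $a=\mathbf 1-\gamma\bar e$, by $b=\gamma\bar e$, and by the response $a=\mathbf 1-b$, respectively.

Against either generator of $A$ with index $j$, the response $b=\gamma e_j$ gives at least $\gamma$. Against $\gamma(\mathbf 1-e_j)$, no response gives more. Hence $\delta_5=\gamma$, $\rho=m/(m-\gamma)$ and $\rho'=m$.

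(iii) Let $N=\lceil\rho\rceil$, $N'=\lceil\rho'\rceil$ and $L=\delta_6+1$. In $\mathbb R^N\times\mathbb R^{N'}$, put

$$\begin{aligned}
A^*&=\{0,\delta_2\mathbf 1,\delta_3e_1,\dots,\delta_3e_N\}\times\{L\mathbf 1\},& a_j&=(0,L(\mathbf 1-e_j))\quad(1\le j\le N'),\\
B^*&=\{L\mathbf 1\}\times\{0,\delta_4\mathbf 1,\delta_5e_1,\dots,\delta_5e_{N'}\},& b_i&=(L(\mathbf 1-e_i),0)\quad(1\le i\le N).
\end{aligned}$$

Let $A_0=A^*\cup\{a_j\}_j$ and $B_0=B^*\cup\{b_i\}_i$, and let $A,B$ be their convex hulls. Take for $P_i$ and $\pi_i$ the $i$-th coordinate of the first block. Take for $Q_j$ and $\pi'_j$ the $j$-th coordinate of the second block.

The mean of the $P_i$ is at most $\max\{\delta_2,\delta_3/N\}=\delta_2$ on $A$, and the symmetric bound holds on $B$. So Lemma 3.5 applies. Its function $g$ is the least coordinate of $(a+b,\delta_6)$. Therefore

$$k=\mathbf 1,\qquad S_1=z_1\mathbf 1-(A\times\{\delta_6\}),\qquad S_2=B\times\{0\}$$

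give the profile $z$. □

For an ordered vector with $\nu<\infty$, the least number of inequalities in (7) that permits a convex configuration with this profile therefore lies between $\rho+\rho'-2$ and $\rho+\rho'+3$. By Theorem 3.6, the least dimension of the space lies between $\nu$ and $\nu+2$ when $\nu\ge4$.

Finally, all restrictions beyond (1) are due to convexity. In the last construction, take $N=N'=2$ and keep the finite sets $A_0,B_0$ in place of their convex hulls. Lemma 3.5 then applies without any bound on $\rho$ or $\rho'$. Hence every ordered vector is the profile of two finite sets with $C=\mathbb R^5_+$.

## References

[1] D. Bertsimas, V. Goyal, X. A. Sun: *A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization*, Math. Oper. Res. 36 (2011) 24–54.

[2] F. Bohnenblust: *Convex regions and projections in Minkowski spaces*, Ann. of Math. 39 (1938) 301–308.

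[3] R. Brandenberg, B. González Merino: *A complete 3-dimensional Blaschke–Santaló diagram*, Math. Inequal. Appl. 20 (2017) 301–348.

[4] R. Brandenberg, S. König: *Sharpening geometric inequalities using computable symmetry measures*, Mathematika 61 (2015) 559–580.

[5] C. Gerth, P. Weidner: *Nonconvex separation theorems and some applications in vector optimization*, J. Optimization Theory Appl. 67 (1990) 297–320.

[6] A. Hamel, A. Löhne: *Minimal element theorems and Ekeland's principle with set relations*, J. Nonlinear Convex Analysis 7 (2006) 19–37.

[7] B. Jiménez, V. Novo, A. Vílchez: *Characterization of set relations through extensions of the oriented distance*, Math. Methods Oper. Res. 91 (2020) 89–115.

[8] D. Kuroiwa, T. Tanaka, T. X. D. Ha: *On cone convexity of set-valued maps*, Nonlinear Analysis 30 (1997) 1487–1496.

[9] I. Kuwano, T. Tanaka, S. Yamada: *Characterization of nonlinear scalarizing functions for set-valued maps*, in: Proc. Asian Conf. Nonlinear Analysis and Optimization, Yokohama Publishers, Yokohama (2009) 193–204.

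[10] Y. Ogata: *Generalized characterization theorems for set relations and an application to multi-valued optimization*, Minimax Theory Appl. 9 (2024) 377–388.

[11] Y. Ogata, Y. Saito, T. Tanaka, G. M. Lee, J. H. Lee: *An alternative theorem for set-valued maps via set relations and its application to robustness of feasible sets*, Optimization 67 (2018) 1067–1075.

[12] L. A. Santaló: *Sobre los sistemas completos de desigualdades entre tres elementos de una figura convexa plana*, Math. Notae 17 (1961) 82–104.

[13] R. Schneider: *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge (2014).

[14] H. Yu, K. Ike, Y. Ogata, T. Tanaka: *A calculation approach to scalarization for polyhedral sets by means of set relations*, Taiwanese J. Math. 23 (2019) 255–267.
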